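# Encoded Distributed Optimization Beyond Least Squares: The Optimal Redundancy for Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

In encoded optimization, a dataset is linearly encoded across $m$ workers, and each iteration averages the updates of the fastest $\eta m$ of them. Under data parallelism, worst-case guarantees for this method were known only for the squared loss. We determine how much redundancy other convex losses need when stragglers are adversarial and the number of samples is at least polynomial in $m$. For $|x|^q$, approximation within a factor $1+\epsilon$ needs constant redundancy if $1<q<2$, and redundancy $\Theta(m^{(q-2)/(q-1)})$ if $q>2$. Every loss of superlinear, at most quadratic growth can be encoded with redundancy $O(\log^* m)$, and this order is necessary if the loss is quadratic to leading order at zero without being a multiple of $x^2$. For the absolute, Huber and log-cosh losses, the optimal redundancy is $\Theta(m)$ for approximation factors below $1+1/\eta$, then $\Theta(\log m)$ up to $1+2/\eta$, then $\Theta(\log\log m)$, and so on. One construction gives all the upper bounds. The lower bounds hold for all linear encodings and all convex worker objectives.

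## 1. Introduction

A master node that waits for all of its workers runs at the speed of the slowest one. If it does not wait, it may never see the effect of some samples. Karakus, Sun, Diggavi and Yin (2017, 2018) addressed this problem for regularized least squares. Their workers store linear combinations of samples, and the master averages the first gradients that arrive. With redundancy independent of the number of workers, the iterates come within a factor $1+\epsilon$ of the optimal value for every dataset and every sequence of stragglers.

Their data-parallel analysis uses a spectral condition on the encoding matrix, which has no direct meaning for other losses. An almost orthogonal transformation preserves a sum of squares, but it can change a sum of absolute values or Huber losses drastically. Leaving the data unencoded is expensive: each sample must then be stored on more workers than can straggle, so the redundancy is linear in $m$. We therefore ask which losses can be protected by encoding, and at what cost.

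We make three contributions. (i) We give a condition that replaces the spectral condition for general losses. It yields deterministic convergence, and it is necessary, up to the value of the constant, for a constant approximation ratio. (ii) We construct codes satisfying this condition for all even convex losses of polynomial growth. For losses of at most quadratic growth, the redundancy falls from order $m$ to a constant or an iterated logarithm. (iii) We prove matching lower bounds. For losses of linear growth, they locate the exact approximation factors at which the order of the redundancy changes.

**Related work.** Avestimehr, Mousavi Kalan and Soltanolkotabi (2018) refined the analysis of encoded least squares. The underlying spectral condition is close to the numerical erasure robustness of Fickus and Mixon (2012). Gradient coding (Tandon et al., 2017) handles arbitrary losses exactly, with redundancy exceeding the number of stragglers. Its approximate versions (Bitar, Wootters and El Rouayheb, 2019; Glasgow and Wootters, 2020) store less. However, an adversary can then erase all copies of a sample, which rules out a relative guarantee for arbitrary data.

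Polynomial codes (Li et al., 2018; Yu et al., 2019) recover polynomial gradients exactly. For generalized linear models, coded matrix–vector multiplication gives exact gradients with constant redundancy (Lee et al., 2018; Data, Song and Diggavi, 2019). Those protocols take two rounds per iteration, and the master decodes and broadcasts a vector with one entry per sample. We study the one-round protocol of Karakus et al., which has no decoding and whose messages have the dimension of the model.

Our construction borrows from sketching. Sampling and hashing at several scales goes back to Indyk and Woodruff (2005). Clarkson and Woodruff (2015) and Munteanu, Omlor and Woodruff (2021) combined it with estimators that retain only the largest buckets, for M-estimators and logistic regression. Those sketches concern a fixed vector or low-dimensional subspace, whereas we need all vectors and all erasure patterns simultaneously. Our treatment of collisions adapts the expander argument of Berinde et al. (2008), which Allen-Zhu, Gelashvili and Razenshteyn (2015) extended to other $\ell_q$ norms. The random-sign step in our lower bound is related to the obstruction to linear dimension reduction in $\ell_1$ (Charikar and Sahai, 2002).

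## 2. Encoded Distributed Optimization with a General Loss

We write $[m]=\{1,\dots,m\}$ and $x_+=\max\{x,0\}$. The $j$-fold iterated logarithm is $\log^{(j)}$, with $\log^{(0)}m=m$, and $\log^*m$ is the least $j$ with $\log^{(j)}m\le1$. For a vector $z$, we list the absolute values of its entries as $z_1^*\ge z_2^*\ge\cdots$, followed by zeros. The fraction $\eta\in(0,1)$ is fixed, and $k=\eta m$ is an integer.

### 2.1 Losses

A *loss* is an even convex function $\ell:\mathbb R\to[0,\infty)$ that vanishes exactly at zero and satisfies, for some $C_0\ge1$ and $1\le a\le q<\infty$,

$$
\ell(tx)\le C_0t^a\ell(x)\quad(0<t\le1),\qquad \ell(tx)\le C_0t^q\ell(x)\quad(t\ge1). \tag{1}
$$

Convexity always allows $a=1$. Let $a_\ell$ be the supremum of the admissible $a$, and $q_\ell$ the infimum of the admissible $q$. These are the Matuszewska–Orlicz indices. We call $\ell$ *at most quadratic* if $q=2$ is admissible.

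Given $X\in\mathbb R^{n\times p}$, $y\in\mathbb R^n$ and a convex function $h$ known to the master, the objective is

$$
f(w)=\frac1nL(Xw-y)+h(w),\qquad L(r)=\sum_{j=1}^n\ell(r_j).
$$

### 2.2 Codes

A *code* with redundancy $\beta$ consists of matrices $S_i\in\mathbb R^{(\beta n/m)\times n}$ and convex functions $\phi_i\ge0$ with $\phi_i(0)=0$, for $i\in[m]$. It does not depend on the data. Worker $i$ stores $(S_iX,S_iy)$ and, on receiving $w$, returns a subgradient of $w\mapsto\phi_i(S_iXw-S_iy)$.

The master averages the replies from the set $A$ of the first $k$ workers. It thus obtains a subgradient of

$$
\tilde f_A(w)=\frac1nF_A(Xw-y)+h(w),\qquad F_A(r)=\frac1k\sum_{i\in A}\phi_i(S_ir).
$$

The choice $\phi_i(z)=\|z\|^2$ gives the scheme of Karakus et al.

## 3. Main Theoretical Results

### 3.1 A condition on the code

**Definition 1.** A code is *$\kappa$-faithful* for $\ell$ if

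$$
L(r)\le F_A(r)\le\kappa L(r)\qquad\text{for all }r\in\mathbb R^n\text{ and all }|A|=k. \tag{2}
$$

For quadratic $\ell$ and $\phi_i$, this is the block restricted isometry property of Karakus et al. (2018), up to normalization.

### 3.2 Convergence of the encoded subgradient method

Let $\mathcal W$ be compact and convex with diameter $R>0$. Let $w^*$ minimize $f$ on $\mathcal W$, and put $r^*=Xw^*-y$. Suppose $L(Xw-y)/n\le B$ within distance $R$ of $\mathcal W$, and that $h$ has subgradients of norm at most $G_h$ on $\mathcal W$.

**Theorem 2.** *Use a $\kappa$-faithful code and set $G=\kappa B/R+G_h$. At iteration $t$, take a projected subgradient step on $\tilde f_{A_t}$ with step size $R/(G\sqrt T)$. For every sequence of sets $A_t$ of size $k$, the average $\bar w$ of the first $T$ iterates satisfies*

$$
f(\bar w)\le f(w^*)+\frac1n\max_{|A|=k}\big(F_A(r^*)-L(r^*)\big)+\frac{RG}{\sqrt T}.
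$$

*In particular, if $h\ge0$, then $f(\bar w)\le\kappa f(w^*)+RG/\sqrt T$.*

The rate does not depend on $m$ or on the delays. The next statement shows that a constant approximation ratio cannot be obtained without faithfulness.

**Proposition 3.** *Suppose that for every dataset, every convex $h$ with values in $[0,\infty]$ and every $|A|=k$, all minimizers $\hat w$ of $\tilde f_A$ satisfy $f(\hat w)\le\rho\inf f$. Then a rescaling of the code is $C\rho^2$-faithful, where $C$ depends only on $\ell$.*

Both proofs are in Appendix A.

### 3.3 The optimal redundancy

Let $\beta^*$ be the least redundancy of a $\kappa$-faithful code. Implied constants below depend only on $\ell$, $\eta$ and $\kappa$.

**Theorem 4.** *Let $m\to\infty$ with $n\ge m^9$.*

1. *If $1<a_\ell\le q_\ell<2$, then $\beta^*=\Theta(1)$ for every $\kappa>1$.*

2. *If $a_\ell>1$ and $\ell$ is at most quadratic, then $\beta^*=O(\log^*m)$ for every $\kappa>1$. Suppose also that $\ell(x)/x^2$ has a positive finite limit at zero and is not constant. Then there is $\kappa_\ell>1$ such that*
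$$\beta^*=\Theta(\log^*m)\qquad\text{for }1<\kappa<\kappa_\ell .$$
*If $\ell(x)=o(x^2)$ at infinity, then $\kappa_\ell=\infty$.*

3. *If $a_\ell=1$ and $\ell$ is at most quadratic, then for every integer $H\ge1$,*
$$\beta^*=\Theta(\log^{(H-1)}m)\qquad\text{for }1+\frac{H-1}{\eta}<\kappa<1+\frac H\eta .$$

4. *If $q_\ell>2$, then*
$$\beta^*=m^{(q_\ell-2)/(q_\ell-1)+o(1)}.$$
*This holds for every $\kappa>1$ if $a_\ell>1$, and for every $\kappa>1+1/\eta$ if $a_\ell=1$. If $q_\ell$ is admissible in (1), the factor $m^{o(1)}$ is $\Theta(1)$.*

*The lower bounds hold for every $n$. The lower bound in part 3 needs only $a_\ell=1$.*

Section 4 derives the upper bounds, and Appendix C proves the lower bounds. Some instances follow.

| Loss | Approximation factor | Optimal redundancy |
|---|---|---|
| $\lvert x\rvert^{3/2}$ | any $\kappa>1$ | $\Theta(1)$ |
| $(1+x^2)^{3/4}-1$ | any $\kappa>1$ | $\Theta(\log^*m)$ |
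| absolute, Huber, log-cosh | $1<\kappa<1+1/\eta$ | $\Theta(m)$ |
| absolute, Huber, log-cosh | $1+1/\eta<\kappa<1+2/\eta$ | $\Theta(\log m)$ |
| absolute, Huber, log-cosh | $1+2/\eta<\kappa<1+3/\eta$ | $\Theta(\log\log m)$ |
| $x^4$ | any $\kappa>1$ | $\Theta(m^{2/3})$ |

In particular, encoding achieves redundancy $o(m)$ for every $\kappa>1$ if and only if $a_\ell>1$.

Iterated logarithms arise for the following reason. Storing each sample on $d$ workers protects all but a fraction $e^{-\Theta(d)}$ of the samples. The remaining danger is a residual vector concentrated on that small fraction. Such a vector can be compressed exponentially in $d$, so its compressed version can be stored on exponentially more workers. Repeating this step reaches all $m$ workers after about $\log^*m$ levels.

## 4. Code Design

Fix constants in (1), increasing $q$ if needed so that $q\ge3/2$. The construction uses a small parameter $\gamma>0$ and an integer $Q\ge1$. A *$\gamma$-schedule* is a sequence of integers $d_1<\dots<d_H=m$, with $H\ge2$, such that

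$$
d_1\ge\frac1\gamma,\qquad d_{s+1}\ge d_s^6,\qquad\sum_{s<H}\frac{\ln d_{s+1}}{d_s}\le\gamma .
$$

Set $u_1=1$. For $s\ge2$, let $u_s$ be the largest power of two not exceeding $\min\{m,(\gamma d_s)^{1/(q-1)}\}$. Write $D_s=d_su_s$.

### 4.1 The encoding matrix

Let $n_0\in(m^9/2,m^9]$ be $m$ times a power of two. We describe the code for $n_0$ samples. A larger dataset is padded with zeros and cut into chunks of this size. The same code is applied to each chunk, and the worker objectives are added. This at most doubles the redundancy.

Level $s$ consists of $d_s$ copies of the dataset. Each copy is independently and uniformly permuted, then cut into groups of $u_s$ samples. The sum of each group is one encoded sample. For $s<H$, the groups of each copy are divided equally among the workers. At level $H$, worker $i$ receives all of copy $i$.

### 4.2 The worker objectives

For integers $0\le\sigma\le\tau$, define

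$$
\Psi_{\sigma,\tau}(z)=\sigma\,\ell\Big(\frac1\sigma\sum_{j\le\sigma}z_j^*\Big)+\sum_{\sigma<j\le\tau}\ell(z_j^*), \tag{3}
$$

where the first term is zero if $\sigma=0$. We call the first term the *cap* and the second the *window*. The window measures the loss in a range of ranks, and the cap makes the function convex.

For $2\le s\le H$, let $N_s$ be the largest number of the form $n_0/2^j$ not exceeding $n_0/(8D_s^3)$. For $g\in[Q]$, set $N_{s,g}=2^{-g}N_s$, together with $N_{1,g}=n_0$ and $N_{H+1,g}=N_{H+1}=0$. For large $m$, all these numbers are multiples of $m$.

Let $z_{is}$ be the vector of encoded residuals at worker $i$ and level $s$. Up to a common normalizing constant, the worker objective is

$$
\phi_i=\sum_{s=1}^H\frac m{d_s}\Psi_s(z_{is}),\qquad
\Psi_s=\frac1Q\sum_{g=1}^Q\Psi_{d_sN_{s+1,g}/m,\ d_sN_{s,g}/m}. \tag{4}
$$

**Theorem 5.** *For every $\epsilon\in(0,1)$ there are $\gamma$, $Q$ and $m_0$ with the following property. For $m\ge m_0$, $n\ge m^9$ and any $\gamma$-schedule, the code above has redundancy*

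$$
\beta=O\Big(d_1+\sum_{s\ge2}d_s^{(q-2)/(q-1)}\Big). \tag{5}
$$

*With probability at least $0.98$, it satisfies, for all $r$ and all $|A|=k$,*

$$
L(r)\le F_A(r)\le(1+\epsilon)\Big(L(r)+\frac{H-1}\eta L_{\rm top}(r)\Big), \tag{6}
$$

*where $L_{\rm top}(r)$ is the sum of the $\lceil\epsilon n\rceil$ largest values $\ell(r_j)$. If $a>1$, the term containing $L_{\rm top}$ can be omitted.*

The proof is in Appendix B.

### 4.3 Choice of schedule

**Long schedule.** Start from $d_H=m$ and put $d_s=\lceil\ln^2d_{s+1}\rceil$ for as long as the result is at least a large constant $\Gamma$. This is a $\gamma$-schedule with $H=O(\log^*m)$ and $d_1\le e^{\sqrt\Gamma}$. The bound (5) is $O(1)$ for $q<2$, $O(\log^*m)$ for $q=2$, and $O(m^{(q-2)/(q-1)})$ for $q>2$. This proves the upper bounds of Theorem 4 when $a_\ell>1$.

**Short schedule.** Fix $H\ge2$ and put $d_s=\lceil(H/\gamma)\ln d_{s+1}\rceil$. For large $m$, this is a $\gamma$-schedule with $d_1=O(\log^{(H-1)}m)$. Since $L_{\rm top}\le L$, it achieves any $\kappa>1+(H-1)/\eta$. Together with full replication for $H=1$, this proves the remaining upper bounds.

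**Example: robust regression and classification.** By Theorem 2, the extra term in (6) is paid only at the optimal residual $r^*$. For Huber regression, the ratio is therefore close to one whenever the largest $\epsilon n$ optimal residuals carry a small share of the loss, compared with $\eta/H$. No assumption on $X$ is needed.

The logistic and hinge losses can be treated through

$$
\ln(1+e^{-x})=\ln\cosh\frac x2-\frac x2+\ln2,\qquad(1-x)_+=\frac{|x-1|}2+\frac{1-x}2 .
$$

The affine parts sum to one affine function of $w$, which is precomputed and included in $h$. Theorem 2 and (6) then bound the excess objective in terms of the even part of the loss at $w^*$.

### 4.4 Cost of encoding

The encoding matrix has entries in $\{0,1\}$, with at most $2m$ ones per column. This is optimal up to a constant, because (2) with $r=e_j$ forces more than $m-k$ nonzero entries in column $j$. An iteration costs each worker two matrix–vector products and sorting.

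The results are asymptotic. The constants are large, the exponent in $n\ge m^9$ has not been optimized, and we do not determine $\beta^*$ at the transition values $\kappa=1+H/\eta$.

## Appendix A. Proofs of Theorem 2 and Proposition 3

**Theorem 2.** The function $F_A(Xw-y)/n$ is convex and takes values in $[0,\kappa B]$ within distance $R$ of $\mathcal W$. Its subgradients on $\mathcal W$ therefore have norm at most $\kappa B/R$. As in Zinkevich (2003), a projected step of size $\alpha$ gives

$$
\tilde f_{A_t}(w_t)-\tilde f_{A_t}(w^*)\le\frac{\|w_t-w^*\|^2-\|w_{t+1}-w^*\|^2}{2\alpha}+\frac{\alpha G^2}2 .
$$

Average over $t$, and use $f\le\tilde f_{A_t}$ and the convexity of $f$. ∎

**Proposition 3.** Fix $r$ and $A$, and take $p=1$, $X=r$, $y=0$. For $t>0$, let $g_t\ge0$ be a subgradient of $w\mapsto F_A(wr)$ at $t$. Consider the regularizers $g_t(t-w)/n$ on $[0,t]$ and $g_t(2t-w)/n$ on $[0,2t]$, each infinite elsewhere. For both, $t$ minimizes $\tilde f_A$. Comparing it with $w=0$ and $w=2t$, respectively, gives

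$$
L(tr)\le\rho\,tg_t,\qquad tg_t\le\rho L(2tr).
$$

Convexity gives $g_{1/2}/2\le F_A(r)\le g_1$. Hence $L(r/2)/\rho\le F_A(r)\le\rho L(2r)$, and (1) completes the proof. ∎

## Appendix B. Proof of Theorem 5

The redundancy is at most $2\sum_sd_s/u_s$, which gives (5). For (6), it suffices to treat one chunk, so let $n=n_0$.

We introduce $\theta\in(0,1)$ and require $\gamma\le\min\{\epsilon,\theta^2/11,2^{-Q-1}\}$. Constants $C$ in this appendix depend only on those in (1). For $s<H$, put

$$
\nu_s=2^{-Q-s}N_{s+1},\qquad\delta_s=\frac{11\ln d_{s+1}}{\theta d_s},
$$

and let $\nu_H=\delta_H=0$. The definitions give $D_s\le d_s^3$, $D_{s+1}\ge D_s^2$, $D_H\le m^2$, $d_{s+1}\ge2^{Q+s+1}$ and $2^H=O(\log m)$. Consequently, for large $m$ and $s<H$,

$$
\nu_s\ge m^2,\qquad N_{s+2}\le\nu_s,\qquad\ln(en/\nu_s)\le11\ln d_{s+1}. \tag{7}
$$

Also $\sum_s\delta_s\le\theta$ and $N_{s+1,g}\le N_{s,g}/2$.

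For $J\subseteq[n]$, let $Y_{is}(J)$ be $m/d_s$ times the number of occurrences of elements of $J$ at worker $i$ and level $s$. Its mean over $i\in[m]$ is $|J|$. Let $\operatorname{col}_s(J)$ be the sum of $(|U\cap J|-1)_+$ over all groups $U$ of level $s$.

### B.1 Lemmas

**Lemma 6.** *The function $\Psi=\Psi_{\sigma,\tau}$ is convex and even, and $\Psi(z)\le\sum_j\ell(z_j)$. Moreover,*

$$
\Psi(z+z')\le(1+C\theta)\Psi(z)+C\theta^{1-q}\Psi(z'). \tag{8}
$$

*The same statements hold for $\Psi_s$.*

*Proof.* Let $v(z)$ be $(z_1^*,\dots,z_\tau^*)$ with its first $\sigma$ entries replaced by their mean. This vector is nonincreasing. Its $t$-th partial sum is $(t/\sigma)\sum_{j\le\sigma}z_j^*$ for $t\le\sigma$, and $\sum_{j\le t}z_j^*$ otherwise. Each partial sum is convex in $z$.

Thus $v(\lambda z+(1-\lambda)z')$ is weakly majorized by $\lambda v(z)+(1-\lambda)v(z')$. Since $\ell$ is increasing and convex on $[0,\infty)$, the convex function $\sum_j\ell(v_j)$ is monotone under weak majorization. Hence $\Psi$ is convex.

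Evenness is clear, and the upper bound is Jensen's inequality. For (8), write

$$
z+z'=(1-\theta)z+\tfrac\theta2(2z)+\tfrac\theta2(2z'/\theta)
$$

and apply convexity and (1). ∎

**Lemma 7.** *With probability tending to one as $m\to\infty$, for all $s$, $J$ and $N\ge\max\{|J|,\nu_s\}$,*

$$
\frac1m\sum_i\big(Y_{is}(J)-(1+\theta)N\big)_+\le\delta_s|J|. \tag{9}
$$

*On this event, whenever $|J|\ge\nu_s$,*

$$
\frac1m\sum_i\big|Y_{is}(J)-|J|\big|\le4\theta|J|. \tag{10}
$$

*Proof.* At level $H$, all $Y_{iH}(J)$ equal $|J|$. Let $s<H$, $d=d_s$ and $t=|J|\ge1$. It suffices to take $N=\max\{t,\nu_s\}$.

If (9) fails, there is a nonempty $B\subseteq[m]$ for which the number $Z$ of occurrences of $J$ in $B$ exceeds $(1+\theta)dN|B|/m+\delta_sdt$. For fixed $J$ and $B$, the variable $Z$ is a sum of $d$ independent hypergeometric variables. Their moment generating functions are bounded by those of the corresponding binomials (Hoeffding, 1963), so

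$$
\mathbb Ee^{\lambda Z}\le\exp\big(dt|B|(e^\lambda-1)/m\big).
$$

Put $x=t/N\le1$ and $\lambda=\theta-\ln x$. Since $x-(1+\theta)\ln x\ge1$,

$$
t(e^\lambda-1)-\lambda(1+\theta)N\le N(e^\theta-1-\theta-\theta^2)\le-\theta^2N/4 .
$$

By (7), $\lambda\delta_sd\ge\ln(en/\nu_s)+\ln(N/t)\ge\ln(en/t)$. The failure probability for this pair $J,B$ is therefore at most $(en/t)^{-t}e^{-\theta^2m|B|/4}$. The union bound over $s,J,B$ is at most

$$
Hn\big((1+e^{-\theta^2m/4})^m-1\big)=o(1).
$$

Finally, the left side of (10) is twice the mean of $(Y_{is}(J)-|J|)_+$. By (9), it is at most $2(\theta+\delta_s)|J|$. ∎

**Lemma 8.** *With probability at least $0.99$, every $J\subseteq[n]$ satisfies*

$$
\sum_{s\ge2:\ |J|\le n/D_s^2}\operatorname{col}_s(J)\le12|J| .
$$

*Proof.* Let $t=|J|\ge1$. If the sum is nonempty, then $t\le n/4$. Reveal the positions of the elements of $J$ one at a time in each relevant copy. At level $s$, an element enters an already occupied group with conditional probability at most $2tu_s/n$.

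The relevant $D_s$ increase geometrically and are at most $\sqrt{n/t}$. These probability bounds therefore sum to at most $\mu=4t\sqrt{t/n}$. By the Chernoff bound, at least $12t$ collisions occur with probability at most

$$
\big(e\mu/(12t)\big)^{12t}\le(t/n)^{6t}.
$$

The union bound is at most $\sum_{t\ge1}(e/4^5)^t<0.01$. ∎

From now on, assume the conclusions of Lemmas 7 and 8, and fix $r$ and $A$. Let $x_{is}$ list the individual residuals in the groups of worker $i$ at level $s$, before summation. We first study

$$
R_A=\frac1k\sum_{i\in A}\sum_s\frac m{d_s}\Psi_s(x_{is})=R_A^{\rm win}+R_A^{\rm cap},
$$

split according to (3). Let $J_\xi=\{j:\ell(r_j)>\xi\}$, so that $L(r)=\int_0^\infty|J_\xi|\,d\xi$.

**Lemma 9.** $|R_A^{\rm win}-L(r)|\le17\theta L(r)/\eta$.

*Proof.* Fix $g$ and set $\omega_s(x)=\min\{x,N_{s,g}\}-\min\{x,N_{s+1,g}\}$. This function is nondecreasing and 1-Lipschitz, and $\sum_s\omega_s(t)=t$ for $0\le t\le n$. The window at $(i,s)$, multiplied by $m/d_s$, equals $\int\omega_s(Y_{is}(J_\xi))\,d\xi$. It thus suffices to prove, for $t=|J|\ge1$,

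$$
\sum_s\frac1m\sum_i\big|\omega_s(Y_{is}(J))-\omega_s(t)\big|\le17\theta t .
$$

There are three kinds of levels.

- If $N_{s,g}<t$, then $\omega_s(t)$ is the maximum of $\omega_s$. Apply (10) to a subset of $J$ of size $N_{s,g}$. By monotonicity, the level contributes at most $4\theta N_{s,g}$. These levels contribute at most $8\theta t$ in total.
- If $N_{s+1,g}\ge2t$, then $\omega_s(t)=0$ and $\omega_s(x)\le(x-N_{s+1,g})_+$. By (9) with $N=N_{s+1,g}/2$, the level contributes at most $\delta_st$. The total is at most $\theta t$.
- Otherwise $N_{s+1,g}/2<t\le N_{s,g}$. This holds for at most two levels. For them $t\ge\nu_s$, so (10) bounds each contribution by $4\theta t$. ∎

**Lemma 10.** *The cap satisfies $R_A^{\rm cap}\le(H-1)L_{N_2}/\eta$, where $L_N$ is the sum of the $N$ largest values $\ell(r_j)$. If $a>1$, then also $R_A^{\rm cap}\le CL(r)/(\eta Q)$.*

*Proof.* By Jensen's inequality, a cap is at most the total loss of its $\sigma$ entries. For fixed $s<H$ and $g$, the caps of all workers involve $d_sN_{s+1,g}$ entries, and each sample occurs at most $d_s$ times. Their sum is therefore at most $d_sL_{N_2}$. Level $H$ has no cap. This proves the first bound.

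Now let $c=(a-1)/2>0$. Apply Jensen's inequality with weights $1/(2\sqrt{j\sigma})$, $j\le\sigma$, whose sum is at most one. By (1),

$$
\sigma\ell\Big(\frac1\sigma\sum_{j\le\sigma}x_j^*\Big)
\le\sum_{j\le\sigma}\frac12\sqrt{\frac\sigma j}\,\ell\Big(2\sqrt{\frac j\sigma}\,x_j^*\Big)
\le C\sum_{j\le\sigma}\Big(\frac j\sigma\Big)^c\ell(x_j^*).
$$

Define $\chi_s(x)=\sum_{g=1}^Q\min\{x,N_{s+1,g}\}^{1+c}N_{s+1,g}^{-c}$. Integrating over level sets gives

$$
R_A^{\rm cap}\le\frac C{\eta Q}\int_0^\infty\sum_{s<H}\frac1m\sum_i\chi_s(Y_{is}(J_\xi))\,d\xi .
$$

Summing geometric series shows that $\chi_s(x)\le\min\{N_{s+1},Cx\}$, and that $\chi_s(x)\le C2^{-cs}x$ for $x\le4\nu_s$. Hence, for all $x\ge0$,

$$
\chi_s(x)\le C2^{-cs}x+C(x-2\nu_s)_+ .
$$

Let $t=|J_\xi|$. The levels with $N_{s+1}\le t$ contribute at most $2t$ to the integrand. Each level with $t\le\nu_s$ contributes at most $C(2^{-cs}+\delta_s)t$, by (9). By (7), at most one level has $\nu_s<t<N_{s+1}$, and it contributes at most $Ct$. The integrand is therefore at most $Ct$. ∎

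It remains to compare the individual residuals with their group sums. Let $F_A^0$ be the encoded loss defined by (4), before normalization.

**Lemma 11.** *We have*

$$
F_A^0\le(1+C\theta)R_A+C\theta^{1-q}\gamma L(r)/\eta,
$$

*and the same inequality holds with $F_A^0$ and $R_A$ exchanged.*

*Proof.* At level 1, the two expressions agree. For $s\ge2$, the function $\Psi_s$ depends only on the $\tau=d_sN_s/m$ entries of largest magnitude.

At each worker, mark the groups containing one of the $\tau$ largest entries of $x_{is}$. Also mark the groups giving the $\tau$ largest entries of $z_{is}$. Discarding unmarked groups changes neither $\Psi_s(x_{is})$ nor $\Psi_s(z_{is})$. In each marked group, choose an entry of largest magnitude as its *leader*, and call the other entries *followers*.

We claim that

$$
\sum_{s\ge2}\ \sum_{\text{followers }j\text{ at level }s}\ell(r_j)\le48L(r), \tag{11}
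$$

where occurrences are counted with multiplicity. Let $V_s$ be the set of samples in marked groups of levels $s,\dots,H$. These sets are nested, and

$$
|V_s|\le\sum_{s'\ge s}2D_{s'}N_{s'}\le\frac n{2D_s^2}.
$$

If a follower lies in $J_\xi$, so does its leader. Thus level $s$ has at most $\operatorname{col}_s(J_\xi\cap V_s)$ followers in $J_\xi$.

Classify the levels by the integer $b$ for which $2^b\le|J_\xi\cap V_s|<2^{b+1}$, ignoring empty sets. The largest set in a class contains the others, and its size is at most $n/D_s^2$ for every $s$ in the class. Lemma 8 bounds the contribution of the class by $12\cdot2^{b+1}$. The total is at most $48|J_\xi|$, and integration proves (11).

Now place each marked group's sum in its leader's position, and put zeros in the followers' positions. The resulting vector has the same value of $\Psi_s$ as $z_{is}$. Let $\Delta_{is}$ be its difference from the marked part of $x_{is}$.

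Up to sign, the entries of $\Delta_{is}$ are the followers and, for each group, the sum of its followers. By convexity and (1), the loss of a sum of at most $u_s$ numbers is at most $C_0u_s^{q-1}$ times their total loss. Since $u_s^{q-1}\le\gamma d_s$, Lemma 6 and (11) give

$$
\frac1k\sum_{i\in A}\sum_{s\ge2}\frac m{d_s}\Psi_s(\Delta_{is})\le\frac{96C_0\gamma}\eta L(r).
$$

Apply (8) in both directions. ∎

### B.2 Proof of Theorem 5

Choose $Q$ large, then $\theta$ small, then $\gamma$ small, and finally $m_0$ large. The relative errors $C/(\eta Q)$, $17\theta/\eta$, $C\theta$ and $C\theta^{1-q}\gamma/\eta$ can thus all be made arbitrarily small, independently of the schedule.

For any prescribed $\epsilon'>0$, Lemmas 9–11 then give

$$
(1-\epsilon')L(r)\le F_A^0(r)\le(1+\epsilon')\Big(L(r)+\frac{H-1}\eta L_{N_2}\Big),
$$

without the last term if $a>1$. Take $\epsilon'=\epsilon/3$ and divide the worker objectives by $1-\epsilon'$. Since $N_2\le\epsilon n_0/2$, the terms $L_{N_2}$ from all chunks together involve at most an $\epsilon$ fraction of the original samples. Adding over chunks proves (6). ∎

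## Appendix C. Proof of the Lower Bounds in Theorem 4

Fix a $\kappa$-faithful code. Write $b=\beta n/m$ and $\psi_i(r)=\phi_i(S_ir)$. Each $\psi_i$ is convex, nonnegative and constant along $\ker S_i$. Condition (2) and its average over $A$ give

$$
\psi_i\le\kappa kL,\qquad\frac1m\sum_i\psi_i\le\kappa L. \tag{12}
$$

The encoding is injective, so $\beta\ge1$. This proves the lower bound in part 1. Constants below depend on $\ell,\eta,\kappa$.

We will twice use the following observation. Let $A$ be a uniformly random $k$-subset, and let $R\subseteq[m]$ have size $D\le(1-\eta)m/2$. Then $\pi=\mathbb P(A\cap R=\emptyset)$ depends on $R$ only through $D$, and

$$
\pi\ge\big((1-\eta)/2\big)^D. \tag{13}
$$

### C.1 Reduction to powers

The next lemma uses the averaging of dilations familiar from Orlicz sequence spaces (Lindenstrauss and Tzafriri, 1977, Chapter 4).

**Lemma 12.** *If $q\in\{a_\ell,q_\ell\}$, then the same matrices $S_i$ belong to a $\kappa$-faithful code for $|x|^q$.*

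*Proof.* Let $g(s)=\ell(e^s)e^{-qs}$. By (1), $g$ varies by a bounded factor on intervals of bounded length. We claim that there are intervals $I=[s,s']$ for which $(g(s)+g(s'))/\int_Ig\to0$.

Otherwise, the logarithmic derivative of $t\mapsto\int_{s-t}^{s+t}g$ is bounded below by a positive constant, uniformly in $s$. There is then a fixed $t$ such that $\max\{g(s-t),g(s+t)\}\ge2g(s)$ for all $s$.

It follows that the sequence $(g(jt))_{j\in\mathbb Z}$ either at least doubles at every step from some point onward, or at least halves at every step. The first alternative gives $q_\ell>q$, and the second gives $q_\ell<q$. Reading the sequence backwards similarly gives $a_\ell\ne q$. This contradiction proves the claim.

Along these intervals, for $x\ne0$,

$$
\frac{\int_I\ell(e^sx)e^{-qs}\,ds}{\int_Ig}=|x|^q\,\frac{\int_{I+\ln|x|}g}{\int_Ig}\longrightarrow|x|^q .
$$

Apply the same averaging to the $\psi_i$. This preserves (2), convexity and constancy along $\ker S_i$. The averaged functions are pointwise bounded by (12), so a subsequence converges to convex functions. These limits define the required code. ∎

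### C.2 Proof of part 4

By Lemma 12, assume $\ell(x)=|x|^q$ with $q>2$. Put $K=2^{q+2}\kappa/(1-\eta)$.

For each $j$, more than $m-k$ workers have $\psi_i(e_j)\ge1$. By (12), at most $(m-k)/2$ workers have $\psi_i(2e_j)+\psi_i(-2e_j)>K$. Hence some worker $i$ has a set $J$ of at least $(1-\eta)n/2$ samples on which $\psi_i(e_j)\ge1$ and $\psi_i(\pm2e_j)\le K$.

For $j\in J$, choose $g^j\in\partial\psi_i(e_j)$. These vectors lie in the row space of $S_i$. Convexity gives

$$
1\le g^j_j\le K,\qquad\langle g^j,r\rangle\le\psi_i(r)+K\quad\text{for all }r .
$$

Taking $r=\pm2e_l$ gives $|g^j_l|\le K$ for $l\in J$. Taking $\|r\|_q=m^{-1/q}$ and using (12) gives $\|g^j\|_{q'}\le(\kappa+K)m^{1/q}$, where $q'=q/(q-1)<2$. Therefore

$$
\sum_{l\in J}(g^j_l)^2\le K^{2-q'}\|g^j\|_{q'}^{q'}\le Cm^{1/(q-1)} .
$$

The matrix $M=(g^j_l)_{j,l\in J}$ satisfies

$$
b\ge\operatorname{rank}M\ge\frac{(\operatorname{tr}M)^2}{\|M\|_F^2}\ge\frac{|J|}{Cm^{1/(q-1)}} .
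$$

Thus $\beta=\Omega(m^{(q-2)/(q-1)})$. ∎

### C.3 Proof of part 3

By Lemma 12, assume $\ell(x)=|x|$. Replacing $\psi_i(r)$ by $\lim_{t\to\infty}(\psi_i(tr)+\psi_i(-tr))/(2t)$, we may assume that each $\psi_i$ is a seminorm. Put $a_{ij}=\psi_i(e_j)/m$, so that $\sum_ia_{ij}\le\kappa$.

Let $\kappa<1+H/\eta$. Choose $0<\delta<\min\{\eta,1-\eta\}/2$ with

$$
(1-\delta)^2(H+\eta-\delta)/\eta>\kappa. \tag{14}
$$

For a large constant $C$, set $d_1=C\beta$ and $d_{s+1}=e^{Cd_s}$. Suppose $\beta\le c\log^{(H-1)}m$. If $c$ is small enough and $m$ is large, then $\lceil\kappa d_H\rceil\le\delta m$.

Partition $[0,\infty)$ into $I_0=(1/d_1,\infty)$, the intervals $I_s=(1/d_{s+1},1/d_s]$ for $0<s<H$, and $I_H=[0,1/d_H]$. Define

$$
\mu_s=\frac1n\sum_{i,j:\ a_{ij}\in I_s}a_{ij}.
$$

We show that $\mu_s\ge(1-\delta)^2$ for every $s$.

For $s\ge1$, choose a set $R_j$ of exactly $D=\lceil\kappa d_s\rceil$ workers containing all $i$ with $a_{ij}>1/d_s$. For $s=0$, take $R_j=\emptyset$ and $D=0$. Draw $A$ uniformly, and call $j$ *hidden* if $A\cap R_j=\emptyset$. Let $r$ have independent random signs on the hidden coordinates and zeros elsewhere. Then $\mathbb EF_A(r)\ge\pi n$.

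At a worker $i\in A$, each hidden coordinate has $a_{ij}$ in $I_s$ or below $I_s$. Conditional on $j$ being hidden, a worker outside $R_j$ belongs to $A$ with probability $k/(m-D)$. By the triangle inequality, coordinates of the first kind contribute at most $\pi n\mu_s/(1-\delta)$ to $\mathbb EF_A(r)$.

Coordinates of the second kind exist only for $s<H$. By John's theorem, there is a Euclidean seminorm with $|\cdot|_i\le\psi_i\le\sqrt b\,|\cdot|_i$. Averaging over signs and applying Cauchy–Schwarz bounds their contribution by

$$
\frac mk\sum_i\Big(b\pi\sum_{j:\ a_{ij}\le1/d_{s+1}}a_{ij}^2\Big)^{1/2}
\le\frac n\eta\sqrt{\frac{\beta\kappa\pi}{d_{s+1}}}\le\delta\pi n .
$$

The last inequality follows from (13) and the choice of $C$. Thus $\mu_s\ge(1-\delta)^2$.

Finally, use the sets $R_j$ for $s=H$. Draw $j$ uniformly, and then draw $A$ uniformly among the $k$-subsets containing $R_j$. Every other worker belongs to $A$ with probability at least $\eta-\delta$. Hence

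$$
\kappa\ge\mathbb EF_A(e_j)\ge\frac{\mu_0+\dots+\mu_{H-1}+(\eta-\delta)\mu_H}\eta,
$$

which contradicts (14). ∎

### C.4 Proof of part 2

We construct two random residual vectors whose losses differ, but which the responding workers can hardly distinguish.

Normalize $\ell$ so that $\ell(x)/x^2\to1$ at zero. Then (1) gives $\ell(x)\le C_0x^2$. For a standard normal variable $Z$, define

$$
\lambda(v)=\frac{\mathbb E\ell(vZ)}{v^2},\qquad\kappa_\ell=\sup_{v>0}\max\{\lambda(v),1/\lambda(v)\}.
$$

The function $\lambda$ is continuous and tends to one at zero. If it were identically one, uniqueness of the Laplace transform would give $\ell(x)=x^2$. Hence $\kappa_\ell>1$. If $\ell(x)=o(x^2)$ at infinity, then $\lambda(v)\to0$ as $v\to\infty$, so $\kappa_\ell=\infty$.

**The two vectors.** Let $\kappa<\kappa_\ell$, and choose $v$ with $\lambda(v)\notin[1/\kappa,\kappa]$. For a set $J$ to be chosen below, consider the vectors supported on $J$ with entries

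$$
v\sqrt\rho\,Z_j\qquad\text{and}\qquad v\xi_jZ_j .
$$

Here the $Z_j$ are standard normal, the $\xi_j$ are Bernoulli($\rho$), and all are independent. Their expected losses are $v^2\rho|J|$ times $\lambda(v\sqrt\rho)$ and $\lambda(v)$, respectively. We can therefore fix small constants $\rho,\theta,\Delta>0$, independent of $J$, and name the vectors $r^+,r^-$ so that

$$
\mathbb EL((1-\theta)r^+)-\kappa\,\mathbb EL(r^-)\ge\Delta v^2\rho|J|. \tag{15}
$$

**The stragglers.** Let $P_i$ be the orthogonal projection onto the row space of $S_i$, and let $\tau_{ij}=\|P_ie_j\|^2$. Since $\sum_{i,j}\tau_{ij}\le\beta n$, the set $J_0=\{j:\sum_i\tau_{ij}\le2\beta\}$ has at least $n/2$ elements.

We may assume $\beta\le\log^*m$. Set $d_1=\beta$ and $d_{s+1}=\exp(Cd_s^2)$ for a large constant $C$. There are $W=\Omega(\log^*m)$ indices $s$ with $\lceil2\beta d_s\rceil\le(1-\eta)m/2$. For one of them, the quantity

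$$
M(J)=\sum_{j\in J}\ \sum_{i:\ 1/d_{s+1}<\tau_{ij}\le1/d_s}\tau_{ij}
$$

satisfies $M([n])\le\beta n/W$. Fix this $s$.

For $j\in J_0$, choose $R_j$ of size $\lceil2\beta d_s\rceil$ containing all $i$ with $\tau_{ij}>1/d_s$. For uniform $A$, let $J=\{j\in J_0:R_j\cap A=\emptyset\}$. Then

$$
\mathbb E\Big[|J|-\frac W{4\beta}M(J)\Big]\ge\frac{\pi n}4 .
$$

We can thus fix $A$ such that $|J|\ge\pi n/4$ and $M(J)\le4\beta|J|/W$.

**The comparison.** Conditional on $\xi$, the projections $P_ir^\pm$ are centered Gaussian vectors. Their covariances $\Sigma_i^\pm$ differ, up to sign, by

$$
v^2\sum_{j\in J}(\xi_j-\rho)(P_ie_j)(P_ie_j)^\top .
$$

For $i\in A$, every term has $\tau_{ij}\le1/d_s$. We bound the nuclear norm $\|\cdot\|_*$ of the terms with $\tau_{ij}>1/d_{s+1}$ by the triangle inequality. For the remaining terms, we use independence and $\|\cdot\|_*\le\sqrt b\,\|\cdot\|_F$. Cauchy–Schwarz over $i$ gives

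$$
\begin{aligned}
\sum_{i\in A}\mathbb E\|\Sigma_i^+-\Sigma_i^-\|_*
&\le2v^2\rho M(J)+v^2\beta n\sqrt{\rho/d_{s+1}}\\
&\le v^2\rho|J|\Big(\frac{8\beta}W+\frac{4\beta}{\pi\sqrt{\rho d_{s+1}}}\Big).
\end{aligned} \tag{16}
$$

The inequality of Powers and Størmer (1970) states that $\|\Sigma^{1/2}-\Sigma'^{1/2}\|_F^2\le\|\Sigma-\Sigma'\|_*$ for positive semidefinite matrices. Applying both square roots to one standard Gaussian vector couples $P_ir^+$ and $P_ir^-$ with expected squared distance at most $\mathbb E\|\Sigma_i^+-\Sigma_i^-\|_*$. A separate coupling may be used for each worker, since we only compare expectations.

By convexity and (12),

$$
\psi_i((1-\theta)x^+)\le\psi_i(x^-)+\frac{\kappa kC_0}\theta\|x^+-x^-\|^2 .
$$

Apply this to the coupled projections and average over $i\in A$. Combining the result with (2), (15) and (16), we obtain

$$
\frac{\Delta\theta}{\kappa C_0}\le\frac{8\beta}W+\frac{4\beta}{\pi\sqrt{\rho d_{s+1}}} .
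$$

By (13) and $\beta\le d_s$, the last term is at most half the left side when $C$ is large enough. Therefore $\beta=\Omega(W)=\Omega(\log^*m)$. ∎

## References

- Z. Allen-Zhu, R. Gelashvili and I. Razenshteyn. Restricted isometry property for general $p$-norms. *SoCG*, 2015. arXiv:1407.2178.
- A. S. Avestimehr, S. M. Mousavi Kalan and M. Soltanolkotabi. Fundamental resource trade-offs for encoded distributed optimization. arXiv:1804.00217, 2018.
- R. Berinde, A. Gilbert, P. Indyk, H. Karloff and M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. *Allerton*, 2008.
- R. Bitar, M. Wootters and S. El Rouayheb. Stochastic gradient coding for straggler mitigation in distributed learning. arXiv:1905.05383, 2019.
- M. Charikar and A. Sahai. Dimension reduction in the $\ell_1$ norm. *FOCS*, 2002.
- K. Clarkson and D. Woodruff. Sketching for M-estimators: a unified approach to robust regression. *SODA*, 2015.
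- D. Data, L. Song and S. Diggavi. Data encoding for Byzantine-resilient distributed optimization. arXiv:1907.02664, 2019.
- M. Fickus and D. Mixon. Numerically erasure-robust frames. arXiv:1202.4525, 2012.
- M. Glasgow and M. Wootters. Approximate gradient coding with optimal decoding. arXiv:2006.09638, 2020.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58, 1963.
- P. Indyk and D. Woodruff. Optimal approximations of the frequency moments of data streams. *STOC*, 2005.
- C. Karakus, Y. Sun, S. Diggavi and W. Yin. Straggler mitigation in distributed optimization through data encoding. *NIPS*, 2017. arXiv:1711.04969.
- C. Karakus, Y. Sun, S. Diggavi and W. Yin. Redundancy techniques for straggler mitigation in distributed optimization and learning. arXiv:1803.05397, 2018.
- K. Lee, M. Lam, R. Pedarsani, D. Papailiopoulos and K. Ramchandran. Speeding up distributed machine learning using codes. *IEEE Trans. Inform. Theory*, 64, 2018.
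- S. Li, S. M. Mousavi Kalan, Q. Yu, M. Soltanolkotabi and A. S. Avestimehr. Polynomially coded regression: optimal straggler mitigation via data encoding. arXiv:1805.09934, 2018.
- J. Lindenstrauss and L. Tzafriri. *Classical Banach Spaces I*. Springer, 1977.
- A. Munteanu, S. Omlor and D. Woodruff. Oblivious sketching for logistic regression. *ICML*, 2021.
- R. Powers and E. Størmer. Free states of the canonical anticommutation relations. *Comm. Math. Phys.*, 16, 1970.
- R. Tandon, Q. Lei, A. Dimakis and N. Karampatziakis. Gradient coding. *ICML*, 2017. arXiv:1612.03301.
- Q. Yu, S. Li, N. Raviv, S. M. Mousavi Kalan, M. Soltanolkotabi and A. S. Avestimehr. Lagrange coded computing: optimal design for resiliency, security, and privacy. *AISTATS*, 2019.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
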